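# Closed-World Query Evaluation Under Frontier-Guarded TGDs: Dichotomies for Bounded Rule Width and Arbitrary Arity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the evaluation of unions of conjunctive queries over databases that are promised to satisfy a set of frontier-guarded tuple-generating dependencies (TGDs). For bounded arity, Barceló, Dalmau, Feier, Lutz and Pieris characterized the fixed-parameter tractable (FPT) cases when the TGDs are guarded or have boundedly many head atoms. We remove the bound on the arity and replace both syntactic conditions by *bounded rule width*: either all rule bodies or all rule heads have bounded submodular width.

Under the Exponential Time Hypothesis, a recursively enumerable class of bounded rule width is in FPT iff its queries are equivalent, under the constraints, to queries of bounded submodular width. For bounded arity, the same holds with treewidth, assuming only FPT ≠ W[1]. The condition on rules is sharp: every recursively enumerable class of head graphs of unbounded treewidth admits a tractable counterexample. We also show that, with a single head atom, bounded semantic treewidth does not imply polynomial combined complexity unless PTime = NP ∩ coNP. This corrects one item of the earlier characterization.

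## 1 Introduction

Integrity constraints can make a query easier to evaluate, since a query with a complicated shape may agree with a much simpler one on all admissible databases. A *constraint-query specification* (CQS) consists of a set of TGDs and a union of conjunctive queries (UCQ). Its evaluation problem asks whether a tuple is an answer over a database that is promised to satisfy the TGDs. We ask when rewriting into a tree-like query is the only source of efficiency for this problem.

**The Known Boundary.** Without constraints, the question is settled by Grohe [12] for bounded arity, and by Marx [14] and Chen et al. [8] for unbounded arity. Barceló et al. [5] extended Grohe's theorem to CQSs of bounded arity in two cases. Their Main Result II covers guarded TGDs, and their Main Result III covers frontier-guarded TGDs with a bounded number of head atoms. They asked whether the bound on head atoms is needed, and what happens for unbounded arity.

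Feier [10] answered the second question for ontology-mediated queries with guarded TGDs. As [5] reduces such queries to guarded CQSs, we do not regard the guarded case as new. Carmeli, Lutz and Przybyłko [6] study linear-time evaluation under TGDs. Their Lemma 11 gives a reduction of the kind we need when the frontier-guarded TGDs have no existential quantifiers. The remaining difficulty is to build finite models of recursive existential rules whose bodies are themselves too hard to evaluate.

**Our Results.** A set of frontier-guarded TGDs has *rule width* at most $w$ if all its bodies, or all its heads, have submodular width at most $w$. Both cases of [5] have bounded rule width. So do rules with arbitrary bodies and arbitrarily long acyclic heads, and rules with bodies of bounded treewidth and arbitrary heads. For recursively enumerable classes of frontier-guarded CQSs, we prove the following.

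1. For bounded rule width and arbitrary arity, evaluation is in FPT iff the semantic submodular width is bounded, assuming the Exponential Time Hypothesis (ETH). This is Theorem 4.1.
2. For bounded rule width and bounded arity, evaluation is in FPT iff the semantic treewidth is bounded, assuming FPT ≠ W[1]. If the bodies have bounded width, both conditions are also equivalent to PTime. This is Theorem 4.2.
3. For bounded arity, we determine for which minor-closed classes of body graphs and head graphs semantic treewidth characterizes FPT. Assuming FPT ≠ W[1], it does so exactly when one of the two classes has bounded treewidth. This is Theorem 4.6.

Main Result III of [5] also lists PTime as an equivalent condition. We cannot retain that item, as it would imply PTime = NP ∩ coNP (Proposition 4.3).

Several ingredients come from earlier work. Attaching finite models to guarded tuples is an idea of [5]. Tagging facts by query atoms is used in [6, 12], and passing to a minimal member of a finite union is used in [7]. Lemma 5.1 analyzes the piece-based rewriting of [3]. Section 6 uses ball growing, as in [2], on promises of the kind introduced by Asimi, Barto and Dalmau [1].

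Our main new tool is a finite completion that is independent of the input database. It yields a canonical query, the *minimal witness*, whose width controls both the upper and the lower bounds.

## 2 Preliminaries

**Databases and Queries.** An instance is a set of facts, and a database is a finite instance. Queries and TGDs contain no constants. The answer variables $\bar x$ of a UCQ are distinct, and each occurs in every disjunct. Input conjunctive queries (CQs) have at least one atom, but our constructions may produce the empty conjunction.

We identify a CQ $u(\bar x)$ with its canonical database. Conversely, we read a database that contains the elements $\bar x$ as a CQ with these answer variables. We write $u\to I$ if there is a homomorphism from $u$ to $I$ that fixes $\bar x$. Cores and retracts refer to such homomorphisms.

**Width Measures.** The hypergraph of a CQ has the quantified variables as vertices. Each atom contributes the set of its quantified variables as an edge. A tree decomposition must cover every edge by a bag.

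A function $b$ on vertex sets is *admissible* if it is monotone and submodular, $b(\emptyset)=0$, and $b(e)\le1$ for all edges $e$. The *submodular width* $\mathrm{subw}(H)$ is the least $k$ such that, for every admissible $b$, some tree decomposition satisfies $b(W)\le k$ for all bags $W$. The submodular width or treewidth of a UCQ is the maximum over its disjuncts.

Whether $\mathrm{subw}(H)\le k$ is decidable, since this is a sentence of linear real arithmetic. If $H$ has a vertex and its edges have size at most $r$, then
$$\mathrm{subw}(H)\le \mathrm{tw}(H)+1\le r\cdot\mathrm{subw}(H).\tag{1}$$
The first inequality follows from subadditivity, and the second from taking $b(W)=|W|/r$.

**Lemma 2.1.**
1. *Submodular width does not increase when vertices are deleted. It does not change when a subset of an edge is added as an edge.*
2. *Let $H=H_1\cup H_2$, and let $T=V(H_1)\cap V(H_2)$ be empty or contained in an edge of $H_1$. Then $\mathrm{subw}(H)\le\max\{\mathrm{subw}(H_1),\mathrm{subw}(H_2-T)+1\}$. If $T=\emptyset$, the $+1$ can be omitted.*
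3. *If a core $u$ is homomorphically equivalent to $u'$, then $\mathrm{subw}(u)\le\mathrm{subw}(u')$.*

*Proof.* (1) Extend an admissible function by ignoring the deleted vertices, choose a decomposition, and restrict its bags. Adding a subedge changes neither the admissible functions nor the decompositions.

(2) Given $b$, choose decompositions of $H_1$ and $H_2-T$ for the restrictions of $b$. Add $T$ to every bag of the second, at a cost of $b(T)\le1$. Then link it to a bag of the first that contains $T$.

(3) We may assume that there is a retraction $\rho:u'\to u$. If $b$ is admissible for $u$, then $W\mapsto b(\rho(W)\setminus\bar x)$ is admissible for $u'$. Choose a decomposition for this function and restrict its bags to $u$. ∎

**TGDs and the Chase.** A TGD has the form $\varphi(\bar s,\bar y)\to\exists\bar z\,\psi(\bar s,\bar z)$, where the *frontier* $\bar s$ consists of the variables shared by the body $\varphi$ and the head $\psi$. It is *frontier-guarded* if $\varphi$ is empty or has an atom, the *guard*, that contains $\bar s$. It is *guarded* if $\varphi$ is empty or has an atom that contains all its variables. It is *full* if $\bar z$ is empty.

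A chase step takes a match of the body and adds the corresponding head, with fresh nulls for $\bar z$. The instance $\mathrm{chase}(D,\Sigma)$ is the union of a fair sequence of steps. We use strong finite controllability [5, Theorem 6.7], which rests on [4], in the following form.

**Theorem 2.2.** *Given a database $D$, a finite set $\Sigma$ of frontier-guarded TGDs and $n\ge0$, one can compute a finite model $N\supseteq D$ of $\Sigma$ with the following property. Every subinstance of $N$ with at most $n$ elements maps homomorphically to $\mathrm{chase}(D,\Sigma)$, fixing those of its elements that occur in $D$.*

**Evaluation Without Constraints.** For a class $\mathcal A$ of databases, $p\text{-}\mathrm{Hom}(\mathcal A)$ asks whether a given $A\in\mathcal A$ maps homomorphically to a given database. The parameter is $\|A\|$.

**Theorem 2.3.**
1. *[14] For fixed $k$, evaluating CQs of submodular width at most $k$ is in FPT.*
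2. *[8, 14] If $\mathcal A$ is recursively enumerable and its cores have unbounded submodular width, then $p\text{-}\mathrm{Hom}(\mathcal A)$ is not in FPT unless ETH fails.*
3. *[12] If $\mathcal A$ is recursively enumerable, has bounded arity, and its cores have unbounded treewidth, then $p\text{-}\mathrm{Hom}(\mathcal A)$ is W[1]-hard.*
4. *[9, 13] For fixed $\ell$ and bounded arity, there is a polynomial-time test on triples $(p(\bar x),D,\bar c)$, namely the existential $\ell$-pebble game with $\bar x$ pinned to $\bar c$, that behaves as follows. It accepts if $\bar c\in p(D)$. If it accepts, then $\bar c\in u(D)$ for every CQ $u\to p$ of treewidth less than $\ell$.*

## 3 Tree-Likeness of Queries and of Rules

A CQS $S=(\Sigma,q)$ consists of a finite set of TGDs and a UCQ over a common schema. The schema may vary within a class of CQSs. We write $q\subseteq_\Sigma q'$ if $q(D)\subseteq q'(D)$ for all databases $D\models\Sigma$, and $q\equiv_\Sigma q'$ if both containments hold.

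For a class $\mathbb O$ of CQSs, the problem $\mathrm{Eval}(\mathbb O)$ takes $(\Sigma,q)\in\mathbb O$, a database $D\models\Sigma$ and a tuple $\bar c$. It asks whether $\bar c\in q(D)$. PTime refers to combined complexity, and the parameter is $\|(\Sigma,q)\|$.

**Definition 3.1 (Semantic width).** A CQS $(\Sigma,q)$ has *semantic submodular width* at most $k$ if $q\equiv_\Sigma q'$ for some UCQ $q'$ over the same schema with $\mathrm{subw}(q')\le k$. *Semantic treewidth* is defined analogously.

Semantic treewidth at most $k$ is called uniform $\mathbb{UCQ}_k$-equivalence in [5]. By (1), the two semantic widths are bounded on the same classes when the arity is bounded.

**Definition 3.2 (Rule width).** The *body width* and *head width* of a TGD are the submodular widths of the CQs $\exists\bar y\,\varphi$ and $\exists\bar z\,\psi$, with the frontier as answer variables. A CQS has *rule width at most $w$* if all its TGDs have body width at most $w$, or all its TGDs have head width at most $w$.

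Guarded TGDs have body width at most 1, and TGDs with $m$ head atoms have head width at most $m$. The alternative in Definition 3.2 may be chosen separately for each CQS in a class. Proposition 4.5 shows that it cannot be chosen separately for each TGD.

## 4 Overview of the Results

### 4.1 The Dichotomies

**Theorem 4.1 (Main Result I).** *Fix $w\ge1$. Let $\mathbb O$ be a recursively enumerable class of frontier-guarded CQSs of rule width at most $w$, with no bound on the arity. Assuming ETH, the following are equivalent:*
1. *$\mathrm{Eval}(\mathbb O)$ is in FPT.*
2. *$\mathbb O$ has bounded semantic submodular width.*

**Theorem 4.2 (Main Result II).** *Fix $r,w\ge1$. Let $\mathbb O$ be a recursively enumerable class of frontier-guarded CQSs of rule width at most $w$ over schemas of arity at most $r$. Assuming FPT ≠ W[1], the following are equivalent:*
1. *$\mathrm{Eval}(\mathbb O)$ is in FPT.*
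2. *$\mathbb O$ has bounded semantic treewidth.*

*If (2) fails, then $\mathrm{Eval}(\mathbb O)$ is W[1]-hard. If all TGDs in $\mathbb O$ have body width at most $w$, then (1) and (2) are also equivalent to $\mathrm{Eval}(\mathbb O)$ being in PTime.*

Both theorems are proved in Section 5.

### 4.2 Sharpness

The *graph* of a body or head is its Gaifman graph, on all its variables. We first show that the PTime claim of Theorem 4.2 does not extend to bounded head width.

**Proposition 4.3.** *Let $L\in\mathrm{NP}\cap\mathrm{coNP}$. There is a recursively enumerable class $\mathbb O$ of CQSs of semantic treewidth at most 2, over one binary predicate, such that $L$ reduces to $\mathrm{Eval}(\mathbb O)$ in polynomial time. Each CQS has a single TGD, with a planar body, an empty frontier and the head $\exists y\,E(y,y)$.*

*Proof.* Planar 3-colorability is NP-complete [11]. Given a word $z$, we can thus compute planar graphs $G_1,G_0$ such that $G_1$ is 3-colorable iff $z\in L$, and $G_0$ is 3-colorable iff $z\notin L$. Add a disjoint triangle to $G_1$, and read graphs as Boolean CQs over a symmetric relation $E$. Let $\mathbb O$ consist of the CQSs
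$$S_z=\big(\{G_1\uplus G_0\to\exists y\,E(y,y)\},\ G_1\big).$$

If $z\in L$, then $G_1$ is equivalent to the triangle $K_3$. If $z\notin L$, then $G_0$ maps to $K_3$ and hence to $G_1$, so $G_1$ is equivalent to $\exists y\,E(y,y)$ under the constraint. In both cases the semantic treewidth is at most 2.

The graph $G_1\uplus G_0$ is never 3-colorable, so the database $K_3$ satisfies the constraint. Finally, $K_3\models G_1$ iff $z\in L$. ∎

Next, bounded treewidth is the weakest restriction on head graphs under which Theorem 4.2 can hold.

**Theorem 4.4.** *Let $\mathcal H$ be a recursively enumerable class of graphs of unbounded treewidth. There is a recursively enumerable class $\mathbb O$ of CQSs over schemas of arity 2 such that:*
1. *all TGDs have an empty frontier, a planar body, and a head whose graph is in $\mathcal H$;*
2. *$\mathrm{Eval}(\mathbb O)$ is in PTime;*
3. *$\mathbb O$ has unbounded semantic treewidth.*

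The two cases treated in [5] cannot be mixed within one CQS, and frontier-guardedness cannot be dropped.

**Proposition 4.5.** *For each of the following forms of constraints, some recursively enumerable class of CQSs of arity 2 satisfies items (2) and (3) of Theorem 4.4:*
1. *one guarded TGD together with full frontier-guarded TGDs that have one head atom;*
2. *full TGDs that have one head atom.*

Theorem 4.4 and Proposition 4.5 are proved in Section 6. We obtain a trichotomy.

**Theorem 4.6 (Main Result III).** *Fix $r\ge2$, and let $\mathcal B,\mathcal H$ be minor-closed graph classes that contain the one-vertex graph. Consider the recursively enumerable classes $\mathbb O$ of frontier-guarded CQSs of arity at most $r$ with body graphs in $\mathcal B$ and head graphs in $\mathcal H$. Assume FPT ≠ W[1].*
1. *If $\mathcal B$ has bounded treewidth, then PTime, FPT and bounded semantic treewidth coincide for all such $\mathbb O$.*
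2. *If $\mathcal B$ has unbounded and $\mathcal H$ has bounded treewidth, then FPT and bounded semantic treewidth coincide for all such $\mathbb O$. They do not imply PTime unless PTime = NP ∩ coNP.*
3. *If both have unbounded treewidth, then some such $\mathbb O$ is in PTime and has unbounded semantic treewidth.*

*Proof.* The equivalences follow from Theorem 4.2 and (1). By the Excluded Grid Theorem [15], a minor-closed class of unbounded treewidth contains all planar graphs. Now apply Proposition 4.3, and Theorem 4.4 with the class of grids. ∎

## 5 Bounded Rule Width

We begin with a lemma on undoing chase steps, proved in Appendix A. The bound it gives does not grow when the lemma is applied repeatedly.

**Lemma 5.1 (Pull-back).** *Let $I$ be a database that contains the elements $\bar x$. Let $I'$ result from $I$ by a chase step with a frontier-guarded TGD $\sigma$ of body width at most $w$, where $w\ge0$. For every CQ $u(\bar x)$ with $u\to I'$, one can compute a CQ $u'(\bar x)$ with*
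$$u'\to I,\qquad u'\subseteq_{\{\sigma\}}u,\qquad \mathrm{subw}(u')\le\max\{\mathrm{subw}(u),w+1\}.$$

In Sections 5.1 and 5.2, we fix a frontier-guarded CQS $S=(\Sigma,q(\bar x))$ and a disjunct $p$ of $q$. Rule width plays no role until Lemma 5.5.

### 5.1 Finite Completions

**Lifts.** For each atom $\alpha$ of $p$, let $\bar v_\alpha$ list its distinct variables, and let $R_\alpha$ be a fresh predicate. Put $P=\{R_\alpha(\bar v_\alpha)\mid\alpha\in p\}$. A *lift* is a database $X$ over these predicates such that:

- $X$ contains at least one fact for every $R_\alpha$;
- there is a homomorphism $\pi:X\to P$ with $\pi^{-1}(x)=\{x\}$ for every $x\in\bar x$.

Let $\tau=R_\alpha(\bar t)$ be a fact of a lift. Its elements $\bar t$ are distinct, because $\pi(\bar t)=\bar v_\alpha$. For a database $F\ni\alpha$, let $F[\tau]$ be the isomorphic copy of $F$ in which $\bar v_\alpha$ is renamed to $\bar t$ and all other elements are private to $\tau$.

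**Marking the Chase.** We record which atom of $p$ is responsible for each derived fact. Introduce a copy $R^\alpha$ of each predicate $R$ for each $\alpha\in p$, and extend the superscript to atoms and conjunctions. Let $\Sigma^\sharp$ contain all TGDs $R^\alpha(\bar y)\to R(\bar y)$. For each $\alpha$ and each TGD $\varphi\to\exists\bar z\,\psi$ of $\Sigma$ with guard $\gamma$, let it also contain
$$\varphi\wedge\gamma^\alpha\to\exists\bar z\,\psi^\alpha,$$
where $\gamma^\alpha$ is omitted if $\varphi$ is empty. These TGDs are frontier-guarded.

Put $p^\sharp=\{\alpha^\alpha\mid\alpha\in p\}$. For a database $J\supseteq p^\sharp$ and a lift $X$, define
$$J_\alpha=\{\beta\mid\beta^\alpha\in J\},\qquad X[J]=\bigcup_{\alpha\in p}\ \bigcup_{\tau=R_\alpha(\bar t)\in X}J_\alpha[\tau].$$

Let $n$ be the largest number of variables in a disjunct of $q$. Let $N$ be the model given by Theorem 2.2 for $p^\sharp$, $\Sigma^\sharp$ and $n$. The *completion* of $X$ is $X^+=X[N]$. Since $N$ depends only on $S$ and $p$, computing $X^+$ never requires evaluating a rule body on $X$.

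**Lemma 5.2.** *For all lifts $X$ and $X'$:*
1. *$X^+\models\Sigma$.*
2. *If $X\to X'$, then $X^+\to (X')^+$.*
3. *If $\bar x\in q(X^+)$, then $\bar x\in q(X[J])$ for some finite stage $J$ of the chase of $p^\sharp$ under $\Sigma^\sharp$.*

*Proof.* (1) Mapping each copy $N_\alpha[\tau]$ back to $N_\alpha$ defines a homomorphism $\pi^+:X^+\to N$. Indeed, these maps agree with $\pi$ on shared elements, and $N_\alpha\subseteq N$ by the TGDs $R^\alpha(\bar y)\to R(\bar y)$.

Let $h$ be a match of a body $\varphi$ in $X^+$. The image of the guard $\gamma$ lies in some copy $N_\alpha[\tau]$. If $\varphi$ is empty, take any copy. Then $\pi^+\circ h$ is a match of $\varphi\wedge\gamma^\alpha$ in $N$, so its restriction to the frontier extends to a match of $\psi$ in $N_\alpha$. Transport this match to $N_\alpha[\tau]$. The result agrees with $h$ on the frontier, since $h$ maps the frontier into this copy.

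(2) If the homomorphism sends $\tau$ to $\tau'$, map $N_\alpha[\tau]$ isomorphically onto $N_\alpha[\tau']$.

(3) Let $M\subseteq X^+$ be the image of a match of a disjunct of $q$ that fixes $\bar x$. For each $\tau=R_\alpha(\bar t)\in X$, the set $M\cap N_\alpha[\tau]$ is a copy of a subinstance of $N_\alpha$ with at most $n$ elements. By Theorem 2.2, the $\alpha$-marked version of this subinstance maps to the chase, fixing the variables of $p$.

Choose a finite stage $J$ that contains all these images. Then $M\cap N_\alpha[\tau]$ maps to $J_\alpha[\tau]$, fixing the elements of $\bar t$. Distinct copies share only elements of $X$, so these maps combine into $M\to X[J]$. ∎

### 5.2 Minimal Witnesses

A lift $X$ is a *witness* if $\bar x\in q(X^+)$.

**Lemma 5.3.** *One can compute a witness $A$ that is a core and has the following property: a lift $X$ with $X\to A$ is a witness iff $A\to X$.*

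*Proof.* The lift $P$ is a witness, since $p\subseteq P^+$. Let $m$ be the largest number of atoms in a disjunct of $q$, and call a witness *small* if it has at most $m+|p|$ facts. Every witness contains a small one: keep the facts whose copies are used by a match of $q$, and one fact for each predicate.

Up to isomorphism, the small witnesses form a finite computable set. Choose one that is minimal in the homomorphism preorder, and let $A$ be its core. By Lemma 5.2(2), $A$ is a witness, and so is every lift $X$ with $A\to X$.

Conversely, let $X\to A$ be a witness, and let $X_0\subseteq X$ be a small witness. Then $X_0\to A$, so minimality gives $A\to X_0\to X$. ∎

We call $A$ the *minimal witness* of $(S,p)$. The next two lemmas compare its width with the semantic width of $S$.

**Lemma 5.4.** *If $S$ has semantic submodular width at most $k$, where $k\ge1$, then $\mathrm{subw}(A)\le k$.*

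*Proof.* Let $q'\equiv_\Sigma q$ have width at most $k$. Since $A^+\models\Sigma$, some disjunct $u$ of $q'$ satisfies $u\to A^+$.

Let $\Gamma$ consist of the TGDs $R_\alpha(\bar v_\alpha)\to\exists\bar z\,N_\alpha$, where $\bar z$ lists the elements of $N_\alpha$ outside $\bar v_\alpha$. They are guarded and have body width 0. The database $A\cup A^+$ results from $A$ by chase steps with $\Gamma$. Repeated use of Lemma 5.1 gives a CQ $u'\to A$ with $u'\subseteq_\Gamma u$ and $\mathrm{subw}(u')\le k$.

In $u'$, replace every quantified variable that is mapped to some $x\in\bar x$ by $x$. Then add, for each $\alpha$, a copy of $R_\alpha(\bar v_\alpha)$ with fresh quantified variables. The result is a lift $X$ with $u'\to X\to A$. Lemma 2.1 gives $\mathrm{subw}(X)\le k$.

Now $X\cup X^+\models\Gamma$, and $u$ does not use the predicates $R_\alpha$. Hence $\bar x\in u(X^+)$. As $X^+\models\Sigma$, it follows that $X$ is a witness. Thus $A\to X$ by Lemma 5.3, and Lemma 2.1(3) gives $\mathrm{subw}(A)\le k$. ∎

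**Lemma 5.5.** *If $S$ has rule width at most $w$, where $w\ge1$, then one can compute a CQ $u_p$ with*
$$p\subseteq_\Sigma u_p\subseteq_\Sigma q,\qquad\mathrm{subw}(u_p)\le\max\{\mathrm{subw}(A),w+1\}.$$
*If all TGDs have body width at most $w$, one can also ensure $u_p\to p$.*

*Proof.* Run the chase of $p^\sharp$ until a stage $J$ with $\bar x\in q(A[J])$ is reached. Such a stage exists by Lemma 5.2(3). Put $U=A[J]$, so that $U\subseteq_\Sigma q$.

Let $J^-$ be $J$ with all marks erased. After erasing marks, each step with $\Sigma^\sharp$ either changes nothing or is a step with $\Sigma$. Hence $J^-$ results from $p$ by finitely many steps with $\Sigma$, and $p\subseteq_\Sigma J^-$. Mapping each copy back to its original gives $U\to J^-$, so $p\subseteq_\Sigma U$.

*Case 1: all head widths are at most $w$.* The database $J_\alpha$ grows from $\{\alpha\}$ by adding one head at a time. Each head shares only its frontier with the earlier part. This frontier is empty or lies within a fact already in $J_\alpha$, namely the marked guard.

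Thus $U$ grows from $A[p^\sharp]$, which has the same hypergraph as $A$, by attaching heads in the manner of Lemma 2.1(2). Therefore $\mathrm{subw}(U)\le\max\{\mathrm{subw}(A),w+1\}$, and we take $u_p=U$.

*Case 2: all body widths are at most $w$.* Obtain $\hat\Sigma$ from $\Sigma$ by adding to each head an atom with a fresh predicate that contains all variables of that head. The head widths become at most 1, and the bodies are unchanged.

Replay the steps that produced $J$ with the enlarged heads. This gives $\hat J$ and $\hat U=A[\hat J]\supseteq U$. As before, $\hat U\to\hat J^-$, and $\hat J^-$ results from $p$ by steps with $\hat\Sigma$. The argument of Case 1 gives $\mathrm{subw}(\hat U)\le\max\{\mathrm{subw}(A),2\}$.

Apply Lemma 5.1 to these steps in reverse order. We obtain a CQ $u_p\to p$ with $u_p\subseteq_{\hat\Sigma}\hat U$ and the required width. Since it maps to $p$, it uses no fresh predicate and satisfies $p\subseteq_\Sigma u_p$. Every model of $\Sigma$ expands to a model of $\hat\Sigma$ by making the fresh relations total. Hence $u_p\subseteq_\Sigma U\subseteq_\Sigma q$. ∎

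Since $q\equiv_\Sigma\bigvee_p u_p$, the two lemmas also solve the meta problem.

**Corollary 5.6.** *Let $w\ge1$ and $k\ge w+1$ be integers. A frontier-guarded CQS of rule width at most $w$ has semantic submodular width at most $k$ iff all its minimal witnesses have submodular width at most $k$. This is decidable. When it holds, a UCQ of submodular width at most $k$ that is equivalent under the constraints can be computed.*

### 5.3 The Upper Bounds

Let $\mathbb O$ have rule width at most $w$ and semantic submodular width at most $k$. We may assume $k\ge w+1$. Given $S\in\mathbb O$, compute the UCQ of Corollary 5.6 and evaluate it using Theorem 2.3(1). The first step terminates on every frontier-guarded CQS of rule width at most $w$, so its running time is bounded by a computable function of $\|S\|$. This proves (2) ⇒ (1) in Theorems 4.1 and 4.2.

Suppose in addition that the arity is at most $r$ and all body widths are at most $w$. By (1), each $u_p$ has treewidth less than $\ell=rk$. Given $D\models\Sigma$ and $\bar c$, accept iff the test of Theorem 2.3(4) accepts $(p,D,\bar c)$ for some disjunct $p$.

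If $\bar c\in q(D)$, the algorithm accepts. If it accepts for $p$, then $u_p\to p$ gives $\bar c\in u_p(D)\subseteq q(D)$. The algorithm never computes $u_p$, and it runs in polynomial time. This proves the PTime claim of Theorem 4.2.

### 5.4 The FPT-Reduction

Let $\mathbb O$ be recursively enumerable, with bounded rule width and unbounded semantic submodular width. Enumerate the pairs $(S_j,p_j)$, where $S_j\in\mathbb O$ and $p_j$ is a disjunct of its query. Let $A_j$ be the minimal witness of $(S_j,p_j)$. By Corollary 5.6, the widths $\mathrm{subw}(A_j)$ are unbounded. We skip the pairs for which $A_j$ has no quantified variables.

For a lift $X$, obtain $X^\circ$ by deleting from each fact the positions that hold answer variables. These positions depend only on the predicate. The operation is therefore reversible, and it preserves hypergraphs and the homomorphisms between lifts. In particular, $A_j^\circ$ is a core.

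Let $\mathcal A$ contain, for each $j$, the disjoint union of $j$ copies of $A_j^\circ$. This class is recursively enumerable, and its cores have unbounded submodular width. If $\mathbb O$ has bounded arity, then so does $\mathcal A$, and the cores have unbounded treewidth. By Theorem 2.3(2) and (3), the next lemma completes the proofs of Theorems 4.1 and 4.2.

**Lemma 5.7.** *There is an fpt-reduction from $p\text{-}\mathrm{Hom}(\mathcal A)$ to $\mathrm{Eval}(\mathbb O)$.*

*Proof.* We first fix a negative instance of $\mathrm{Eval}(\mathbb O)$. Take $j$ with $\mathrm{subw}(A_j)>1$. Let $X$ be a lift with one fact per predicate, in which distinct facts share only answer variables. Then $X\to A_j$ and $\mathrm{subw}(X)\le1$. By Lemmas 2.1(3) and 5.3, $X$ is not a witness, so $(S_j,X^+,\bar x)$ is a negative instance.

Now let $(A,Y)$ be an instance of $p\text{-}\mathrm{Hom}(\mathcal A)$. Find an index $j\le\|A\|$ that gives rise to $A$. Then $A\to Y$ iff $A_j^\circ\to Y$. If $Y$ has no fact for some $R_\alpha$, output the fixed negative instance.

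Otherwise, the direct product $A_j^\circ\times Y$ equals $X^\circ$ for a lift $X$, and projection gives $X\to A_j$. Output $(S_j,X^+,\bar x)$. This is a valid input by Lemma 5.2(1). Writing $q$ for the query of $S_j$, Lemma 5.3 gives
$$\bar x\in q(X^+)\iff A_j\to X\iff A_j^\circ\to A_j^\circ\times Y\iff A_j^\circ\to Y.$$

The objects $S_j$, $A_j$ and $N$ are computable from $j$. The database $X^+$ consists of one copy of some $N_\alpha$ for each fact of the product. Hence the reduction takes time $f(\|A\|)\cdot\|Y\|^{O(1)}$ for a computable $f$, and the new parameter is computably bounded. ∎

## 6 Unbounded Rule Width

We now prove Theorem 4.4. The constraints will promise that a large query holds whenever one of several smaller patterns does. Every pattern has large treewidth. Nevertheless, if the large query holds, some pattern can be found in polynomial time.

**The Construction.** Fix $k\ge2$ and put $g=k^2$. Let $G$ be the $k\times k$ grid, with vertex set $[g]$. By the Excluded Grid Theorem [15], we can find by enumeration a graph $H\in\mathcal H$ that has the $k^g\times k^g$ grid as a minor. Put $m=|V(H)|$.

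Cut this large grid into a $k\times k$ array of equal squares, and repeat inside each square, for $g$ levels in total. Taking unions of branch sets, we obtain a set $V_\omega\subseteq V(H)$ for every word $\omega$ over $[g]$ of length at most $g$, such that:

- each $V_\omega$ is nonempty and connected in $H$;
- for $|\omega|<g$, the sets $V_{\omega1},\dots,V_{\omega g}$ are pairwise disjoint subsets of $V_\omega$;
- for $|\omega|<g$ and every edge $ij$ of $G$, some edge of $H$ joins $V_{\omega i}$ to $V_{\omega j}$.

The Boolean CQ $B$ has the variables $V(H)$ and the following atoms, where $0\le s<g$:

- $\mathrm{Is}_v(v)$ for all $v$, $\mathrm{In}_\omega(v)$ for $v\in V_\omega$, and $\mathrm{Adj}(v,v')$ for adjacent $v,v'$;
- $E_{s,i}(v,v')$ if $v,v'$ are equal or adjacent and both lie in $V_{\omega i}$, for some $\omega$ of length $s$;
- $F_{s,i,j}(v,v')$ if $i<j$ are adjacent in $G$, $v,v'$ are adjacent in $H$, and $v\in V_{\omega i}$, $v'\in V_{\omega j}$ for some $\omega$ of length $s$.

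The graph of $B$ is $H$.

Put $L=2gm$. The *pattern* $C_s$ has variables $y_1,\dots,y_g$. For each edge $ij$ of $G$ with $i<j$, it has a directed path from $y_i$ to $y_j$ with fresh interior variables. The path consists of $L$ atoms with predicate $E_{s,i}$, then one with $F_{s,i,j}$, then $L$ with $E_{s,j}$. The graph of $C_s$ is a subdivision of $G$, and hence planar.

Define
$$\Sigma_k=\{C_s\to B\mid 0\le s<g\},\qquad S_k=(\Sigma_k,B),$$
where all variables of $B$ are existentially quantified in the heads. Let $\mathbb O=\{S_k\mid k\ge2\}$. Item (1) of Theorem 4.4 holds by construction.

**Evaluation.** The following lemma is proved in Appendix B.

**Lemma 6.1.** *There is a polynomial-time algorithm that takes $S_k$ and an arbitrary database $D$, accepts if $B\to D$, and accepts only if $C_s\to D$ for some $s$.*

If $D\models\Sigma_k$, then $C_s\to D$ implies $B\to D$. The algorithm therefore solves $\mathrm{Eval}(\mathbb O)$, which gives item (2). The next lemma gives item (3).

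**Lemma 6.2.** *Every UCQ $q'$ with $q'\equiv_{\Sigma_k}B$ has treewidth at least $k$.*

*Proof.* The database $B$ satisfies $\Sigma_k$ and the query $B$. Hence there is a homomorphism $e:u\to B$ for some disjunct $u$ of $q'$.

Suppose that no pattern maps to $u$. Then the database $u$ satisfies $\Sigma_k$ and $q'$, so $B\to u$. By Lemma 6.1, some pattern maps to $u$, a contradiction. We can thus fix a homomorphism $f:C_s\to u$.

Let $T_i$ be the set of variables in the $E_{s,i}$-atoms of $C_s$. This set is connected, and
$$e(f(T_i))\subseteq\bigcup_{|\omega|=s}V_{\omega i}.$$
The right-hand sides are disjoint for distinct $i$. Hence the sets $f(T_i)$ are pairwise disjoint and connected in the graph of $u$. For each edge $ij$ of $G$, the image of the $F_{s,i,j}$-atom joins $f(T_i)$ to $f(T_j)$. So $G$ is a minor of the graph of $u$, and $\mathrm{tw}(u)\ge k$. ∎

**Proof of Proposition 4.5.** Let $\mathcal H$ be the class of grids. We keep the query $B$ and change the constraints.

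(1) Let $B'$ be $B$ with all predicates primed. Use the guarded TGD with empty body and head $B'$. Add $C_s\wedge R'(\bar y)\to R(\bar y)$ for all $s$ and all predicates $R$ of $B$, with fresh variables $\bar y$. These constraints imply $\Sigma_k$, so the algorithm remains correct.

In the proof of Lemma 6.2, use the model $B\cup B'$ in place of $B$. If no pattern maps to $u$, then the disjoint union $u\uplus B'$ is a model that satisfies $q'$. This again gives $B\to u$, and the rest is unchanged.

(2) Use the TGDs $C_s\wedge\bigwedge_v\mathrm{Is}_v(v)\to\beta$ for all $s$ and all atoms $\beta$ of $B$. If some relation $\mathrm{Is}_v$ is empty in a model $D$, then $B\not\to D$. Otherwise $D\models\Sigma_k$, and we run the algorithm.

The database $B$ is a model, because each $\mathrm{Is}_v$ is a singleton in it. Every database to which no pattern maps is a model too. So the proof of Lemma 6.2 applies as it stands. ∎

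## 7 Conclusions and Open Problems

For recursively enumerable classes of frontier-guarded CQSs of bounded rule width, semantic submodular width determines fixed-parameter tractability at any arity, assuming ETH. At bounded arity, the restriction on rules cannot be weakened to a larger minor-closed family of bodies and heads.

We do not classify the individual classes in case (3) of Theorem 4.6. The reduction of Lemma 5.7 needs only minimal witnesses of unbounded width, so it gives a sufficient condition for hardness there as well. A full classification would include the promise problems of [1], and with them the parameterized approximability of the clique number. It also remains open which classes in case (2) are in PTime.

## Appendix A: Proof of Lemma 5.1

Let $\sigma$ be $\varphi\to\exists\bar z\,\psi$, and let $\eta$ be the match used in the chase step. Let $F$ be the image of the frontier, $Z$ the set of new nulls, and $\psi_F$ the added head. Obtain $\varphi_F$ from $\varphi$ by replacing each frontier variable with its image.

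Fix $h:u\to I'$. Replace every quantified variable $v$ with $h(v)\in\bar x$ by $h(v)$. The resulting CQ is contained in $u$, and its width is no larger by Lemma 2.1(1). We may therefore assume that $h$ maps no quantified variable into $\bar x$.

**The Rewriting.** An atom $a$ of $u$ is *old* if $h(a)\in I$, and *new* otherwise. New atoms are mapped into $\psi_F$. A quantified variable is *inner* if $h$ maps it into $Z$, and *outer* otherwise. Inner variables occur only in new atoms.

The *pieces* are the classes of the finest partition of the new atoms in which atoms that share an inner variable lie together. A piece without inner variables is a single atom.

For each piece $K$ and each $c\in F\setminus\bar x$, take a fresh variable $c_K$. Identify each outer variable $v$ that occurs in $K$ with $h(v)_K$. Write $[\cdot]$ for the classes of the equivalence relation so generated, and put $F_K=\{[c_K]\mid c\in F\setminus\bar x\}$.

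The CQ $u'$ consists of:

- the old atoms, with each outer variable $v$ replaced by $[v]$;
- for each piece $K$, a copy of $\varphi_F$ in which each $c\in F\setminus\bar x$ is replaced by $[c_K]$ and the non-frontier variables are fresh.

Sending $[v]$ to $h(v)$, $[c_K]$ to $c$, and the fresh variables according to $\eta$ shows that $u'\to I$.

**Containment.** Let $f$ be a match of $u'$ in a database $D\models\sigma$. For each piece $K$, the copy of $\varphi_F$ gives a match of the body of $\sigma$. Hence there is a homomorphism $f_K:\psi_F\to D$ that sends $c\in F\setminus\bar x$ to $f([c_K])$ and agrees with $f$ on $F\cap\bar x$.

Map $\bar x$ to $f(\bar x)$, each outer variable $v$ to $f([v])$, and each inner variable $v$ of $K$ to $f_K(h(v))$. This map preserves the old atoms. On the atoms of $K$ it equals $f_K\circ h$. So it is a match of $u$ with the same answer, and $u'\subseteq_{\{\sigma\}}u$.

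**Width.** Let $H_0$ be the hypergraph on the classes whose edges are the sets $F_K$ and the edges of the rewritten old atoms. We claim that
$$\mathrm{subw}(H_0)\le\max\{\mathrm{subw}(u),1\}.$$

Put $\lambda(v)=\{[v]\}$ for outer $v$, and $\lambda(v)=F_K$ for an inner variable $v$ of $K$. Extend $\lambda$ to sets by taking unions. It maps every edge of $u$ into an edge of $H_0$.

Let $b$ be admissible for $H_0$. Then $b\circ\lambda$ is admissible for $u$. Submodularity follows from $\lambda(W\cap W')\subseteq\lambda(W)\cap\lambda(W')$ and the monotonicity of $b$. Choose a decomposition of $u$ with $b(\lambda(W))\le\mathrm{subw}(u)$ for all bags $W$, and replace each bag $W$ by $\lambda(W)$.

To verify the connectedness condition for a class $e$, it suffices to show that $V_e=\{v\mid e\in\lambda(v)\}$ is empty or connected in the graph of $u$. If $e$ contains no variable $c_K$, then $V_e$ is a singleton. Otherwise, $V_e$ is the union, over all $c_K\in e$, of the sets
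$$V_{K,c}=\{v\text{ occurring in }K\mid v\text{ is inner or }h(v)=c\}.$$

Each $V_{K,c}$ is empty or connected. This is clear if $K$ is a single atom. Otherwise, the inner variables of $K$ form a connected set, and every atom of $K$ contains one of them. The identifications that generate $e$ link the sets $V_{K,c}$ through shared outer variables. Hence $V_e$ is empty or connected.

The new bags cover the old atoms, and they cover $F_K$ whenever $K$ has an inner variable. Let $K=\{a\}$ have no inner variable. Then some bag contains the image under $\lambda$ of the edge of $a$. The remaining members of $F_K$ were not identified with anything, so they occur in no bag and in no other edge. Attach $F_K$ to that bag as a new leaf. Since $b(F_K)\le1$, the claim follows.

Finally, attach the copies of $\varphi_F$ to $H_0$ one at a time. The copy for $K$ meets the earlier part exactly in $F_K$, and deleting $F_K$ from it leaves the hypergraph that defines the body width of $\sigma$. By Lemma 2.1(2), the result has width at most $\max\{\mathrm{subw}(u),w+1\}$.

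This result is the hypergraph of $u'$ with the additional edges $F_K$. Each nonempty $F_K$ lies within the edge of a guard. By Lemma 2.1(1), $u'$ has the same width. ∎

## Appendix B: Proof of Lemma 6.1

The graph $H$ and the sets $V_\omega$ can be read off $B$. There are at most $gm$ words $\omega$ with $|\omega|<g$, because the sets of each level are disjoint and nonempty.

**Balls.** Define an undirected graph $X$ as follows.

- Its nodes are the pairs $(v,a)\in V(H)\times\mathrm{dom}(D)$ such that $v\mapsto a$ preserves all atoms of $B$ over $\{v\}$.
- Nodes $(v,a)$ and $(v',a')$ are adjacent if $vv'$ is an edge of $H$ and the map $v\mapsto a,\ v'\mapsto a'$ preserves all atoms of $B$ over $\{v,v'\}$.

Let $n$ be the number of nodes, and reject if $n=0$. Put $\theta=n^{1/g}$. Comparisons that involve $\theta$ are made exactly, by taking $g$-th powers.

Let $X_\omega$ be the subgraph induced by the nodes $(v,a)$ with $v\in V_\omega$. For a node $z$ of $X_\omega$, let $\mathrm{Ball}(\omega,z)$ be the set of nodes at distance at most $(g-|\omega|)m$ from $z$ in $X_\omega$.

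**The Algorithm.** For every word $\omega$ of length $s<g$ and every node $z$ of $X_\omega$, put $Z=\mathrm{Ball}(\omega,z)$ and do the following.

1. For each $i\in[g]$, call a node $t$ of $X_{\omega i}$ *large* if $\mathrm{Ball}(\omega i,t)$ is contained in $Z$ and has at least $|Z|/\theta$ nodes.
2. For each $i$, greedily choose a maximal set $Y_i$ of large nodes of $X_{\omega i}$ whose balls are pairwise disjoint.
3. For each tuple $((v_1,a_1),\dots,(v_g,a_g))\in Y_1\times\dots\times Y_g$, accept if the map $y_i\mapsto a_i$ extends to a homomorphism $C_s\to D$.

Reject if no test accepts.

Disjointness gives $|Y_i|\le\theta$, so step 3 considers at most $\theta^g=n$ tuples. Once the $y_i$ are fixed, the paths of $C_s$ can be tested independently by dynamic programming. The algorithm therefore runs in polynomial time. It accepts only if some pattern maps to $D$.

**Completeness.** Let $h:B\to D$ be a homomorphism. For each $\omega$, the nodes $(v,h(v))$ with $v\in V_\omega$ induce a connected subgraph of $X_\omega$ with at most $m$ nodes. Choose one of them as $z_\omega$, and put $Z_\omega=\mathrm{Ball}(\omega,z_\omega)$. The distance from $z_\omega$ to $z_{\omega i}$ in $X_\omega$ is less than $m$, so $Z_{\omega i}\subseteq Z_\omega$.

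We claim that some word $\omega$ of length $s<g$ satisfies
$$|Z_{\omega i}|\ge|Z_\omega|/\theta\quad\text{for all }i\in[g].$$
Otherwise, start with the empty word and repeatedly append a letter that violates this inequality. After $g$ steps we reach a ball with fewer than $n/\theta^g=1$ nodes. This is impossible, since a ball contains its center.

Consider the iteration for this $\omega$ and $z=z_\omega$. Each $z_{\omega i}$ is large. By maximality, $Y_i$ contains a node $(v_i,a_i)$ whose ball meets $Z_{\omega i}$. In $X_{\omega i}$, this node is at distance at most $2(g-1)m+m\le L$ from every node $(v,h(v))$ with $v\in V_{\omega i}$.

Each edge of $X_{\omega i}$ yields $E_{s,i}$-facts of $D$ in both directions, and each node yields an $E_{s,i}$-loop. So for every $v\in V_{\omega i}$, there are $E_{s,i}$-walks of length exactly $L$ from $a_i$ to $h(v)$ and from $h(v)$ to $a_i$.

For an edge $ij$ of $G$ with $i<j$, choose adjacent vertices $v\in V_{\omega i}$ and $v'\in V_{\omega j}$. Then $F_{s,i,j}(h(v),h(v'))\in D$. Together with the walks from $a_i$ to $h(v)$ and from $h(v')$ to $a_j$, this fact realizes the path of $C_s$ from $y_i$ to $y_j$. Hence the test for this tuple accepts. ∎
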